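# Normalizing k-DPPs: A Tight Bound on Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-size determinantal point processes (k-DPPs) assign probabilities to diverse sets of exactly $k$ out of $N$ items. Evaluating these probabilities requires a normalizing constant, which Kulesza & Taskar (2011) showed how to compute from the eigenvalues of the kernel. However, finding the eigenvalues means reading all $N^2$ kernel entries, and sampling-based alternatives pay a factor $1/\varepsilon^2$ for relative error $\varepsilon$. We prove that, up to logarithmic factors,

$$\min\{N^2,\ Nk+k^2\sqrt N/\varepsilon\}$$

entries are both sufficient and necessary. The algorithm applies to every positive semidefinite kernel, and its cost does not depend on the spectrum. When $N\ge k^2/\varepsilon^2$, a variant runs in nearly optimal $\tilde O(Nk)$ total time. The lower bound also shows that normalizing a k-DPP can require polynomially more entries than sampling from it.

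## 1. Introduction

Determinantal point processes (DPPs) are used to choose sets whose members should differ from one another, such as search results or the sentences of a summary. Kulesza & Taskar (2011) introduced the k-DPP for tasks in which the size of the set is prescribed. Their main result is that the model can be normalized and sampled efficiently once its kernel has been eigendecomposed. Normalization, which is needed for every likelihood and marginal probability, then takes $O(Nk+k^2)$ time.

However, the decomposition costs far more than this, and for a large collection even writing down the kernel is prohibitive. Later work showed that an approximate sample can be drawn from about $Nk$ kernel entries. It is natural to ask whether the same is true of normalization, and how the answer depends on the accuracy.

We settle this question up to logarithmic factors. Our algorithm treats a low-rank part of the kernel exactly and estimates the effect of the remainder from small random submatrices. At rank $r$, the first part costs about $Nr$ entries, and we show that the second costs only about $k^4/(r\varepsilon^2)$. Balancing the two gives a bound linear in $1/\varepsilon$, which no algorithm can improve.

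Section 2 reviews earlier results and states the theorem. Section 3 derives the algorithm, Section 4 supplies the importance weights that it uses, and Section 5 proves the lower bound.

## 2. k-DPPs

Let $L$ be a positive semidefinite $N\times N$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The k-DPP gives a set $Y$ of size $k$ the probability $\det(L_Y)/e_k$, where

$$e_k=e_k(L)=\sum_{|Y|=k}\det(L_Y)=\sum_{|J|=k}\prod_{j\in J}\lambda_j. \tag{1}$$

Since $e_1=\operatorname{tr}L$, we assume $2\le k\le N$.

We charge unit cost for reading an entry, drawing a random number, or performing an exact arithmetic operation or elementary function. Let $\omega\in(2,3]$ be any exponent for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. The notation $\tilde O$ hides only powers of $\log N$.

### 2.1. Inference

The exact value of $e_k$ is a coefficient of the characteristic polynomial, up to sign. It can be found from all $N^2$ entries in $\tilde O(N^\omega)$ time (Keller-Gehrig, 1985). Anari & Dereziński (2020) obtained relative error $\varepsilon$ in time $(N+\varepsilon^{-2})\operatorname{poly}(k,\log N)$, for a larger class of distributions.

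The sampler of Anari et al. (2022) takes $\tilde O(k^\omega)$ time per sample after $\tilde O(Nk^{\omega-1})$ preprocessing. Annealing in the manner of Štefankovič et al. (2009) calls for on the order of $k/\varepsilon^2$ samples. We have not seen this combination written out, but it is the strongest benchmark that we know, and we grant it the costs below.

| Method | Entries, up to logarithms | Operations, up to logarithms |
|---|---|---|
| Exact | $N^2$ | $N^\omega$ |
| Sampling and annealing | $Nk+k^3/\varepsilon^2$ | $Nk^{\omega-1}+k^{\omega+1}/\varepsilon^2$ |

**Theorem 1.** *Let $0<\varepsilon\le1/2$ and*

$$r=\min\Big\{N,\ k+\frac{k^2}{\varepsilon\sqrt N}\Big\}.$$

*Consider the task of returning, for every positive semidefinite $L$, a number within a factor $1\pm\varepsilon$ of $e_k(L)$ with probability at least $2/3$.*

*(a) It can be solved with $\tilde O(Nr)$ entries and $\tilde O(Nr^{\omega-1})$ operations.*

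*(b) It can be solved with $\tilde O(Nk+k^3/\varepsilon^2)$ operations, without fast matrix multiplication.*

*(c) Every algorithm for it, even an adaptive one, reads $\Omega(Nr)$ entries in the worst case. This holds even for kernels with entries in $\{0,1\}$.*

When $2k\le r<N$, part (a) improves on the annealing benchmark by a factor of order $r/k$ in entries and $(r/k)^{3-\omega}$ in time. For example, if $k$ is fixed and $\varepsilon=1/N$, both rows of the table give $N^2$ entries, while the correct order is $N^{3/2}$. When $N\ge k^2/\varepsilon^2$, part (b) saves a factor $k^{\omega-2}$ in time and is nearly optimal by part (c).

The theorem also separates normalizing from sampling. The sampler of Anari et al. (2022) inspects $\tilde O(N/k)$ submatrices of order $\tilde O(k)$. At $k=N^{3/4}$ this amounts to $\tilde O(N^{7/4})$ entries, whereas normalizing with $\varepsilon=1/2$ requires $\Omega(N^2)$.

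For the upper bounds we may assume that $\varepsilon\ge N^{-2}$, that $N$ exceeds a large constant, and in (a) that $r<N$. Otherwise exact computation meets the bounds. "With high probability" means with failure probability at most $N^{-c}$, for as large a constant $c$ as needed.

### 2.2. Scores and samples

For the analysis, write $L=X^\top X$ with columns $x_i\in\mathbb R^N$, and set $A_S=\sum_{i\in S}x_ix_i^\top$. The full sum $A=XX^\top$ has the same eigenvalues as $L$. For $B\succeq0$ define

$$\rho(B)=\frac1k\sum_{j\ge k}\lambda_j(B),\qquad \rho=\rho(A).$$

This quantity is monotone in $B$. If $L$ has rank at least $k$, then

$$\rho\le e_k/e_{k-1}\le k\rho. \tag{2}$$

The first inequality follows from $ke_k=\sum_{|J|=k-1}\prod_{j\in J}\lambda_j\sum_{l\notin J}\lambda_l$. The second holds because the largest index in a $k$-set is at least $k$.

**Definition 1.** *Numbers $\tau_i\ge x_i^\top(A+\nu I)^{-1}x_i$ are called **$\nu$-scores**, with total $d=\sum_i\tau_i$. An **$m$-sample** is the average $\tilde A$ of $m$ independent matrices, each equal to $(d/\tau_i)x_ix_i^\top$ with probability $\tau_i/d$.*

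Items with $\tau_i=0$ have $x_i=0$ and are ignored. Note that $\mathbb E\tilde A=A$. We use two known facts.

**Lemma 1.** *Given $\nu$-scores, let $0<\eta\le1/2$ and $m\ge C_0d\eta^{-2}\log N$, where $C_0$ is a large constant. With high probability,*

$$-\eta(A+\nu I)\preceq\tilde A-A\preceq\eta(A+\nu I).$$

*If $\nu\le\rho$, then with high probability also $\rho/2\le\rho(\tilde A)\le3\rho/2$.*

The first statement is the matrix Bernstein inequality (Tropp, 2012). The second follows from the projection-cost theorem of Cohen et al. (2017): such a sample preserves $\operatorname{tr}((I-\Pi)A)$ within $1\pm\eta$, simultaneously for all orthogonal projectors $\Pi$ of rank $k-1$.

The algorithms never need $X$ itself. A matrix $cI+X_SHX_S^\top$ is stored in *short form*, as the triple $(c,S,H)$. Products of short forms require only the entries of $L$ on the union of their index sets. We also have $\operatorname{tr}(X_SHX_S^\top)=\operatorname{tr}(L_SH)$ and

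$$\det(I+X_SHX_S^\top)=\det(I+L_SH),$$

$$(I+X_SHX_S^\top)^{-1}=I-X_SH(I+L_SH)^{-1}X_S^\top.$$

Each of these operations takes $O(|S|^2)$ entries and $O(|S|^\omega)$ time.

## 3. Normalization

The algorithm rests on two subroutines, established in Section 4 and Sections 3.1–3.2 respectively.

**Lemma 2.** *With $\tilde O(Nk)$ entries and $\tilde O(Nk+k^\omega)$ operations, we can do the following with probability at least $0.9$: decide whether $\operatorname{rank}L\ge k$ and, if so, find $\hat\rho\in[\rho/6,\rho]$ and $\hat\rho$-scores with total $d=\tilde O(k)$.*

**Lemma 3.** *Suppose the output of Lemma 2 is given. Let $z=|z|e^{i\theta}$ satisfy $0<|z|\le1/\hat\rho$, $|\theta|<\pi$ and $\kappa:=1/\cos(\theta/2)=\tilde O(1)$. Let $\gamma=\varepsilon/(C\log N)$ for a constant $C\ge1$. With high probability we can compute $e^{w}\det(I+zL)$ for some complex $w$ with $|w|\le\gamma$. This can be done within the costs of either Theorem 1(a) or Theorem 1(b).*

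If the rank is below $k$, we return zero. Otherwise we rescale the ordinary DPP so that size $k$ is likely, as do Dereziński et al. (2019) and Calandriello et al. (2020) for sampling. We then recover the probability of that size by Fourier inversion. Barthelmé et al. (2019) use a related saddlepoint approximation.

**Algorithm 1** Normalizing a k-DPP

> **Input:** entry access to $L$, size $k$, accuracy $\varepsilon$
> Compute $\hat\rho$ and scores by Lemma 2; return $0$ if $\operatorname{rank}L<k$
> Find $t$ nearly minimizing $\log\det(I+e^tL)-kt$ on $[-\log(6k\hat\rho),-\log\hat\rho]$
> Choose an odd number $q$ as described below
> **for** integers $a$ with $|a|\le\min\{(q-1)/2,\ \log^2N\}$ **do**
> &emsp; $z_a\leftarrow e^{t+2\pi ia/q}$
> &emsp; $\hat d_a\leftarrow$ estimate of $\det(I+z_aL)$ from Lemma 3
> **end for**
> **Output:** $\operatorname{Re}\,q^{-1}\sum_a\hat d_az_a^{-k}$

Let $f(t)=\log\det(I+e^tL)$ and $F(t)=f(t)-kt$. The size of a DPP with kernel $e^tL$ is a sum of independent Bernoulli variables with means $p_j=e^t\lambda_j/(1+e^t\lambda_j)$. Call its law $\pi_t$. It has mean $f'(t)$ and variance $\sigma_t^2=f''(t)=\sum_jp_j(1-p_j)$, and

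$$\pi_t(k)=e_ke^{-F(t)}. \tag{3}$$

Since $|f'''|\le f''$, moving $t$ by at most one changes the variance by at most a factor $e$.

**Choosing the scale.** By (2), the search interval contains $t_0=\log(e_{k-1}/e_k)$. There $\pi_{t_0}(k-1)=\pi_{t_0}(k)$, so log-concavity makes $k$ a mode. Chebyshev's inequality gives $\pi_{t_0}(k)\ge3/(16\sigma_{t_0}+4)$. A mode of a Bernoulli sum lies within one of its mean (Darroch, 1964), so $|F'(t_0)|\le1$.

The function $F$ is convex and $N$-Lipschitz, and Lemma 3 evaluates it to within $\gamma$. We run $O(\log N)$ rounds of ternary search. By convexity, discarding an outer third raises the minimum over the remaining interval by at most $2\gamma$. For $C$ large we therefore obtain $t$ with $F(t)\le F(t_0)+1$.

If $\sigma_{t_0}^2>4e$, then $F(t_0\pm1)-F(t_0)\ge-1+\sigma_{t_0}^2/(2e)>1$. Hence $|t-t_0|<1$ and $\sigma_t^2\ge\sigma_{t_0}^2/e$. Otherwise $\sigma_{t_0}=O(1)$. In both cases, writing $\sigma=\sigma_t$, Equation (3) gives

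$$\pi_t(k)=\Omega\big(1/(1+\sigma)\big). \tag{4}$$

**Choosing the nodes.** The difference $f(t)-2f(t-1)+f(t-2)$ is within a factor $e^2$ of $\sigma^2$. Three more evaluations thus give a number $s$ with $1+\sigma\le s=O(1+\sigma)$.

By Bernstein's inequality, $\pi_t$ puts mass at most $N^{-10}$ at distance $C's\log N$ or more from its mean, for a constant $C'$. By (4), $k$ is closer to the mean than this. Let $q$ be the first odd integer above $2C's\log N$, and put $\theta_a=2\pi a/q$. The characteristic function $\phi(\theta)=\det(I+e^{t+i\theta}L)/e^{f(t)}$ then satisfies

$$\frac1q\sum_{|a|<q/2}\phi(\theta_a)e^{-ik\theta_a}=\sum_{j\in\mathbb Z}\pi_t(k+jq)=\pi_t(k)+O(N^{-10}). \tag{5}$$

From $|1-p+pe^{i\theta}|^2=1-2p(1-p)(1-\cos\theta)$ we get $|\phi(\theta)|\le e^{-\sigma^2\theta^2/5}$ on $[-\pi,\pi]$. Therefore

$$\frac1q\sum_{|a|<q/2}|\phi(\theta_a)|=O\big(1/(1+\sigma)\big)=O(\pi_t(k)). \tag{6}$$

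If Algorithm 1 omits any node, then $s=\Omega(\log N)$ and so $\sigma=\Omega(s)$. Each omitted node then has $\sigma|\theta_a|=\Omega(\log N)$, and hence $|\phi(\theta_a)|\le N^{-10}$.

The retained nodes satisfy the hypothesis of Lemma 3. If $q>4\log^2N$, they have $|\theta_a|\le\pi/2$. Otherwise, because $q$ is odd, they have $\kappa\le q\le4\log^2N$.

By (3), (5) and (6), the output has relative error $O(\gamma+N^{-10}/\pi_t(k))$. This is at most $\varepsilon$, by (4) and $\sigma\le\sqrt N$. We made $O(\log^2N)$ calls to Lemma 3, so parts (a) and (b) of Theorem 1 follow from the two lemmas. For (b), take $\omega=3$ in Lemma 2.

### 3.1. Estimating determinants

To prove Lemma 3, we expand the log-determinant around a known matrix $A_0$. Low-rank control variates have been used for traces by Meyer et al. (2021) and for log-determinants by Wenger et al. (2022). Those methods multiply vectors by the whole kernel, so they read every entry. We use products of independent samples to estimate matrix powers, as do Agarwal et al. (2017). The source of our improvement is the variance bound (13) below.

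Let $\nu=1/|z|\ge\hat\rho$, so the given scores are also $\nu$-scores. Choose $m$ so that

$$\beta:=\frac{4C_0d\log N}{m}\le\frac1{84\kappa^2}. \tag{7}$$

In version (a) we take $r\le m=\tilde O(r)$, and in version (b) we take $m=\tilde O(k)$. Draw an $m$-sample $\tilde A$ and define:

- **Version (a):** $\Pi$ is the orthogonal projector onto the range of $\tilde A$, and $A_0=\Pi A\Pi$.
- **Version (b):** $\Pi=0$ and $A_0=\tilde A$.

Set $M=A_0+\nu I$, which commutes with $\Pi$, and

$$D=M^{-1/2}(A-A_0)M^{-1/2},\qquad v_i=M^{-1/2}x_i,\qquad u_i=\Pi v_i,\qquad y_i=v_i-u_i.$$

Let $V,U,Y$ be the matrices with these columns. Put $b=\beta$ in version (a) and $b=2$ in version (b). We claim that with high probability

$$\begin{gathered}\|v_i\|^2\le2\tau_i,\qquad VV^\top\preceq2I,\qquad UU^\top\preceq I,\qquad YY^\top\preceq bI,\\ \|D\|\le3\sqrt\beta,\qquad\|D\|_F^2\le18bd.\end{gathered} \tag{8}$$

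The first two bounds follow once $\|D\|\le1$, since then $A+\nu I\preceq2M$.

In version (a), the numbers $\tau_i/\beta$ are $\beta\nu$-scores and define the same sample. Lemma 1 gives $A-\tilde A\preceq\frac12(A+\beta\nu I)$. Restricting to the kernel of $\tilde A$, as in Musco & Musco (2017), yields $(I-\Pi)A(I-\Pi)\preceq\beta\nu I$. That is, $YY^\top\preceq\beta I$. Also $UU^\top=A_0M^{-1}\preceq I$. Since $D=UY^\top+YU^\top+YY^\top$, we obtain $\|D\|\le3\sqrt\beta$ and $\|D\|_F\le3\sqrt\beta\,\|V\|_F\le3\sqrt{2\beta d}$.

In version (b), $U=0$ and $Y=V$. Lemma 1 with $\eta=\sqrt\beta$ gives $\|D\|\le2\sqrt\beta$. Moreover, $D$ is a difference of two positive semidefinite matrices of trace at most $2d$, so $\|D\|_F^2\le4d\|D\|\le4d$. This proves (8), and from now on we fix such an $\tilde A$.

**The expansion.** Let $G=z(I+zA_0)^{-1}$ and $W=M^{1/2}GM^{1/2}$. For $x\ge0$ we have $|1+xe^{i\theta}|\ge(1+x)\cos(\theta/2)$, so $\|W\|\le\kappa$. By (7) and (8), $\|WD\|\le1/2$, and hence

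$$\det(I+zL)=\det(I+zA_0)\exp\Big(\sum_{j\ge1}\frac{(-1)^{j-1}}j\operatorname{tr}\big((WD)^j\big)\Big). \tag{9}$$

The $j$th trace is at most $N2^{-j}$ in modulus. Keeping $j_0=O(\log N)$ terms therefore changes the exponent by at most $\gamma/2$.

Draw fresh independent $m$-samples $\tilde A_1,\dots,\tilde A_j$. Put $\Delta_l=\tilde A_l-\Pi\tilde A_l\Pi$ in version (a) and $\Delta_l=\tilde A_l-A_0$ in version (b). In both cases $D_l=M^{-1/2}\Delta_lM^{-1/2}$ has mean $D$. Thus

$$T_j=\operatorname{tr}(G\Delta_1\cdots G\Delta_j)=\operatorname{tr}(WD_1\cdots WD_j) \tag{10}$$

is an unbiased estimate of the $j$th trace.

**The variance.** The matrix $D_l-D$ is a centered average of $m$ independent copies of $(d/\tau_i)\xi_i$, where

$$\xi_i=v_iv_i^\top-u_iu_i^\top=y_iv_i^\top+u_iy_i^\top.$$

The first expression gives $\xi_i^2\preceq4\tau_i(v_iv_i^\top+u_iu_i^\top)$. Since $d/m\le\beta$, it follows that $\mathbb ED_l^2\preceq D^2+4\beta(VV^\top+UU^\top)$. By (8),

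$$\|\mathbb ED_l^2\|\le21\beta,\qquad\mathbb E\|D_l\|_F^2\le34bd. \tag{11}$$

The second expression has a factor $y_i$ in each term. For any fixed complex matrix $Q$, it gives $|\operatorname{tr}(\xi_iQ)|^2\le4\tau_i(\|Qy_i\|^2+\|Q^\top y_i\|^2)$. Using $YY^\top\preceq bI$,

$$\operatorname{Var}\operatorname{tr}(D_lQ)\le\frac dm\sum_i\frac{|\operatorname{tr}(\xi_iQ)|^2}{\tau_i}\le8\beta b\,\|Q\|_F^2. \tag{12}$$

Let $j\ge2$. For each $l$, write $T_j=\operatorname{tr}(D_lQ_l)$, where $Q_l$ is the product of $j$ copies of $W$ and the other $j-1$ random factors in cyclic order. For any matrix $B$ independent of $D_{l'}$, Equation (11) gives $\mathbb E\|BD_{l'}\|_F^2\le21\beta\,\mathbb E\|B\|_F^2$. Removing factors one at a time,

$$\mathbb E\|Q_l\|_F^2\le34bd\,\kappa^{2j}(21\beta)^{j-2}\le34bd\,\kappa^44^{2-j}.$$

The Efron–Stein inequality and (12) now yield

$$\operatorname{Var}T_j\le8\beta b\sum_{l=1}^j\mathbb E\|Q_l\|_F^2=O(\kappa^4\beta b^2d). \tag{13}$$

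This is $\tilde O(k^4/r^3)$ in version (a) and $\tilde O(k)$ in version (b).

The term $j=1$ is treated separately. In version (a) we compute it exactly. Indeed, $G$ commutes with $\Pi$ and acts as multiplication by $z$ on its kernel, so $\operatorname{tr}(WD)=z(\operatorname{tr}L-\operatorname{tr}A_0)$. In version (b), $|\operatorname{tr}(\xi_iW)|\le2\kappa\tau_i$ gives $\operatorname{Var}T_1\le4\kappa^2d^2/m=\tilde O(k)$.

### 3.2. Running time

We estimate each trace to within $\gamma/(2j_0)$ by a median of means, separately for the real and imaginary parts. With high probability, $\tilde O(1+\operatorname{Var}T_j/\varepsilon^2)$ repetitions suffice. Substitution into (9) then gives the accuracy claimed in Lemma 3.

**Version (a).** Let $S$ index a maximal independent subset of the vectors in $\tilde A$, found by Gaussian elimination on their Gram matrix. Then

$$\Pi=X_SL_S^{-1}X_S^\top,\qquad A_0=X_SL_S^{-1}L_{S,:}L_{:,S}L_S^{-1}X_S^\top.$$

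These short forms cost $\tilde O(Nr)$ entries and $\tilde O(Nr^{\omega-1})$ operations. One evaluation of (10) involves $\tilde O(r)$ items, so it costs $\tilde O(r^2)$ entries and $\tilde O(r^\omega)$ operations. Since $k^4/\varepsilon^2\le Nr^2$, the number of repetitions is

$$\tilde O\Big(1+\frac{k^4}{r^3\varepsilon^2}\Big)=\tilde O(N/r).$$

This gives the costs in Theorem 1(a).

**Version (b).** Here we avoid matrix products by using one random sign vector per repetition (Hutchinson, 1989). Write $\Delta_1=Z\Sigma Z^\top$, where $Z$ holds the $2m$ weighted vectors of $\tilde A_1$ and $A_0$, and $\Sigma$ is diagonal with entries $\pm1$. Then $T_j=\operatorname{tr}B$ for

$$B=\Sigma Z^\top G\Delta_2\cdots G\Delta_jGZ=\Sigma\bar Z^\top Q_1\bar Z,\qquad\bar Z=M^{-1/2}Z,$$

with $Q_1=W$ if $j=1$. Replacing $T_j$ by $g^\top Bg$, for a uniform sign vector $g$, preserves the mean and adds at most $2\mathbb E\|B\|_F^2$ to the variance.

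We always have $\|\bar Z\|^2\le1+2d$, and Lemma 1 gives $\|\bar Z\|^2\le4$ with high probability. Thus $\mathbb E\|\bar Z\|^4=O(1)$. For $j\ge2$, $\|B\|_F^2\le\|\bar Z\|^4\|Q_1\|_F^2$, and the two factors are independent. For $j=1$, $\|B\|_F^2\le2m\kappa^2\|\bar Z\|^4$. The variance therefore remains $\tilde O(k)$.

The short form of $G$ and the determinant $\det(I+zA_0)$ take $\tilde O(k^3)$ operations once. Each $g^\top Bg$ then takes $O(j)$ matrix-vector products of order $\tilde O(k)$. Over $\tilde O(k/\varepsilon^2)$ repetitions the total is $\tilde O(k^3/\varepsilon^2)$. This completes the proof of Lemma 3.

### 3.3. Marginals and standard DPPs

If $|S|\le k$ and $\det L_S>0$, the probability that a k-DPP contains $S$ is $\det(L_S)\,e_{k-|S|}(L/S)/e_k(L)$, where $L/S$ is the Schur complement. Once the columns in $S$ have been read, each entry of $L/S$ needs one further entry of $L$. Any such marginal can therefore be estimated to relative error $\varepsilon$ from $\tilde O(Nr)$ entries.

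The upper bounds also cover the normalizer $\det(I+L)$ of a standard DPP whose expected size is known to be at most $\bar k\in[1,N]$. Take $k=\lceil4\bar k\rceil$. Fewer than $2\bar k$ eigenvalues exceed one, and the others sum to at most $2\bar k$. Hence $L\oplus\frac12I_k$ has $0<\rho\le1$. Apply Lemma 3 to this matrix at $z=1$ and divide by $(3/2)^k$.

## 4. Scores

We now prove Lemma 2. We follow the uniform doubling scheme of Cohen et al. (2015), adapted to kernels by Musco & Musco (2017). Evaluating the required quadratic forms directly would take $\tilde O(Nk^{\omega-1})$ time, which is enough for Theorem 1(a). For part (b) we estimate them, combining random signs (Bekas et al., 2007) with hashing (Charikar et al., 2002).

### 4.1. Estimating a diagonal

**Lemma 4.** *Let $P=cL_J+L_{J,S}HL_{S,J}\succeq0$ with $|S|=\tilde O(k)$, and let $h$ be an integer with $|J|/k\le h\le|J|/k+\tilde O(k)$. With $\tilde O(Nk)$ entries and $\tilde O(Nk+k^\omega)$ operations in expectation, we can compute numbers $\hat p_i$ with the following property. For any fixed $\Lambda\subseteq J$ with $|J\setminus\Lambda|\le h/16$, with high probability $\hat p_i\ge P_{ii}$ for all $i\in J$, and*

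$$\hat p_i\le P_{ii}+4\Big(\frac1h\sum_{j\in\Lambda}P_{ij}^2\Big)^{1/2}\quad\text{for all }i\in\Lambda.$$

*Proof.* In one trial, give each item an independent uniform sign $g_j$ and an independent uniform bucket among $h$. Let $w_i=\sum_jg_jP_{ij}$, summed over the bucket of $i$. By symmetry of the signs, $|w_i|\ge P_{ii}$ with probability at least $1/2$.

For $i\in\Lambda$, the bucket contains an item outside $\Lambda$ with probability at most $1/16$. The other items of $\Lambda$ contribute mean zero and variance at most $\sum_{j\in\Lambda}P_{ij}^2/h$. By Chebyshev's inequality, $|w_i|$ exceeds the claimed bound with probability at most $1/8$. Take $\hat p_i$ to be the upper quartile of $|w_i|$ over $\Theta(\log N)$ trials and apply Hoeffding's inequality.

In each trial, the term $cL_J$ uses at most $|J|(1+k)$ entries in expectation. For the other term, sum the signed columns of $L_{S,J}$ by bucket, multiply the $h$ sums by $H$, and take one inner product per item. The multiplication costs $\tilde O(k^2\cdot N/k+k^\omega)$, and the rest costs $\tilde O(Nk)$. ∎

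### 4.2. Doubling

We process items in uniformly random order, in $O(\log N)$ levels. At each level the first $n$ items have been processed, and the batch $J$ consists of the next $n+1$, or all that remain.

**Finding $k$ independent items.** In a first pass we maintain a basis $S$ of the processed vectors. Apply Lemma 4, with $\Lambda=J$, to $P=L_J-L_{J,S}L_S^{-1}L_{S,J}$. A zero diagonal entry of $P$ forces a zero row. So with high probability $\hat p_i>0$ exactly when $x_i$ is outside the current span.

We merge these items into the basis by Gaussian elimination, $k$ at a time, and stop once we have an independent set $S_0$ of size $k$. If this never happens, we report that the rank is below $k$.

In a set of rank at most $k$, at most $k$ vectors lie outside the span of the others. By exchangeability, the probability that the prefix has rank below $k$ and a given item of $J$ lies outside its span is at most $k/(n+1)$. Each level thus needs $O(1)$ eliminations of order $O(k)$ in expectation.

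**Bounding a new batch.** In a second pass we order the items outside $S_0$ afresh. Let $S$ consist of $S_0$ and the first $n$ of them, and write $\rho_S=\rho(A_S)>0$. Let $\nu$ be the largest power of two not exceeding $\rho_S$, and set

$$P^\circ=X_J^\top(A_S+\nu I)^{-1}X_J,\qquad\Lambda=\{i\in J:P^\circ_{ii}\le1\}.$$

**Lemma 5.** $\mathbb E\big[\,|J\setminus\Lambda|+\operatorname{tr}P^\circ_\Lambda+\|P^\circ_\Lambda\|_F^2\,\big]=O(k)$.

*Proof.* For $T\supseteq S_0$, let $\mathcal N(T)$ be the powers of two in $[\rho_T/10,\rho_T]$, of which there are three or four. For $\mu\in\mathcal N(T)$, the matrix $K^\mu=X_T^\top(A_T+\mu I)^{-1}X_T$ has eigenvalues in $[0,1]$, so

$$\|K^\mu\|_F^2\le\operatorname{tr}K^\mu\le k+k\rho_T/\mu\le11k. \tag{14}$$

Let $t_i$ be the squared norm of the part of $x_i$ orthogonal to the top $k-1$ eigenvectors of $A_S$. For $T\supseteq S$ we have $\rho_S\le\rho_T\le\rho_S+\sum_{i\in T\setminus S}t_i/k$. Call $i$ *small* if $t_i\le2k\rho_S$. Items of $\Lambda$ are small, because $t_i\le(\lambda_k(A_S)+\nu)P^\circ_{ii}$ and $\lambda_k(A_S)\le k\rho_S$.

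Suppose $T$ is obtained from $S$ by adding a set $E$ of one or two small items. Then $\rho_T\le5\rho_S$, so $\nu\in\mathcal N(T)$. The Woodbury identity gives $K^\nu_E=P^\circ_E(I+P^\circ_E)^{-1}$. For one item, this implies $K^\nu_{ii}\ge\min\{1,P^\circ_{ii}\}/2$. For two items of $\Lambda$, it implies $|K^\nu_{ij}|\ge|P^\circ_{ij}|/4$.

Suppose instead that $T=S\cup\{i\}$ and $i$ is not small. Every $\mu\in\mathcal N(T)$ has $\lambda_k(A_S)+\mu\le2t_i$. Thus $x_i^\top(A_S+\mu I)^{-1}x_i\ge1/2$, and $K^\mu_{ii}\ge1/3$.

In all cases, for $T=S\cup\{i\}$ and $T=S\cup\{i,j\}$ respectively,

$$\min\{1,P^\circ_{ii}\}\le3\sum_{\mu\in\mathcal N(T)}K^\mu_{ii},\qquad \mathbf 1_{i,j\in\Lambda}(P^\circ_{ij})^2\le16\sum_{\mu\in\mathcal N(T)}(K^\mu_{ij})^2.$$

Given $T$, the added item is uniform among $n+1$ choices, and the added ordered pair among $(n+2)(n+1)$. Apply (14) and sum over the positions in $J$. The diagonal of $P^\circ_\Lambda$ contributes at most its trace to the squared Frobenius norm. ∎

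By Markov's inequality, with probability at least $0.98$ the quantity in Lemma 5 is at most $k_1=O(k\log N)$ at every level, for a suitable integer $k_1\ge k$.

**Updating the scores.** We start with $\tau_i=1$ on $S_0$ and maintain $\rho_S$-scores for $A_S$ with total $\tilde O(k)$. At each level we draw a sample $\tilde A$ of $A_S$ as in Lemma 1, with $\eta=1/2$.

We next compute $\rho(\tilde A)$ to within a factor two. The characteristic polynomial of the weighted Gram matrix costs $\tilde O(k^\omega)$, and (2) locates $\rho(\tilde A)$ within a factor $k$. Descartes' rule of signs is exact for real-rooted polynomials, so it counts the eigenvalues above any threshold in $\tilde O(k^2)$ operations. The relevant eigenvalues are at most $k\rho(\tilde A)$, and those below $\rho(\tilde A)/(10N)$ are negligible. Hence $O(\log N)$ thresholds in ratio $1.1$ suffice. After rescaling, we have a number $\hat\nu\in[\rho_S/6,\rho_S]$.

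By Lemma 1, the matrix $P=\frac32X_J^\top(\tilde A+\hat\nu I)^{-1}X_J$ satisfies

$$X_J^\top(A_S+\rho_SI)^{-1}X_J\preceq P\preceq18P^\circ.$$

The short form of the inverse puts $P$ in the form required by Lemma 4. Apply that lemma with $h=\lceil|J|/k\rceil+16k_1$, and set $\tau_i=\min\{1,\hat p_i\}$ for $i\in J$.

For $i\in T$, the quantity $x_i^\top(A_T+\rho_TI)^{-1}x_i$ is at most one, and the inverse decreases as $T$ grows. The old and new scores are therefore valid for $S\cup J$. By Cauchy–Schwarz, their total increases by at most

$$|J\setminus\Lambda|+\operatorname{tr}P_\Lambda+4\sqrt{|J|/h}\,\|P_\Lambda\|_F=O(k_1).$$

Here we used that the Frobenius norm is monotone on positive semidefinite matrices. The total thus stays $O(k\log^2N)$.

After the last level, one more sample gives $\hat\rho\in[\rho/6,\rho]$, and multiplying the scores by six makes them $\hat\rho$-scores. Each level has the costs of Lemma 4. We stop any run that exceeds a large constant multiple of these expected costs, which adds at most $0.02$ to the failure probability. This proves Lemma 2.

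## 5. Lower bound

We finish with Theorem 1(c). Suppose first that $N<2k$. Take $I_k$, padded with zeros, and possibly change one symmetric pair of its off-diagonal entries to one. The change takes $e_k$ from one to zero, and detecting it requires $\Omega(k^2)=\Omega(Nr)$ queries. From now on $N\ge2k$.

### 5.1. Hiding bits

Give each item a color $c_i\in\{1,\dots,R\}$ and a bit $b_i$. Set $L_{ij}=1$ if $i=j$, or if $c_i=c_j$ and $b_i=b_j=1$, and set $L_{ij}=0$ otherwise. This kernel is a direct sum of all-ones blocks, so it is positive semidefinite. Its normalizer counts the *admissible* $k$-sets, meaning those with no two items in one block. Hidden blocks were used by Musco & Woodruff (2017) for lower bounds on low-rank approximation.

We declare $n=\lfloor N/2\rfloor$ items *free* and give them independent uniform colors. The other items have fixed, known colors and bits.

**Lemma 6.** *An algorithm reading at most $Q$ entries can be simulated by one that, for every assignment of bits, reads at most $8Q/R$ free bits in expectation.*

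*Proof.* The simulator draws the colors itself. On a query $(i,j)$ with $i\ne j$, it reads the two bits only if $c_i=c_j$.

At most $4Q/R$ items take part in $R/2$ or more queries. Now consider a query involving a free item $i$ that has taken part in fewer than $R/2$ earlier queries, none with matching colors. Condition on the algorithm's coins, the earlier color comparisons, and all other colors. Then $c_i$ is uniform on more than $R/2$ values, so this query matches with probability at most $2/R$. Each query has two endpoints, so such first matches contribute at most $4Q/R$ further items in expectation. ∎

Take $R=k-1$, and let the fixed items have bit one and cover every color. Then $e_k>0$ exactly when some free bit is zero. On the all-ones assignment, a correct algorithm must read each free bit with probability at least $1/3$. Hence $8Q/R\ge n/3$, and $Q=\Omega(Nk)$.

### 5.2. Detecting a bias

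Now take $R=\lfloor\min\{N,k^2/(\varepsilon\sqrt N)\}\rfloor$. If $R<800k$ or $N$ is bounded by a constant, then $r=O(k)$ and we are done. Otherwise $r=O(R)$, and we show that $Q=\Omega(NR)$.

Give the fixed items bit zero. Draw the free bits independently, each equal to one with probability $p\in[1/2,3/4]$. We show that $\Phi=\log e_k$ determines $p$ to within $O(N^{-1/2})$.

Fix a free item $i$. Among the other items, let $a_j$ count the admissible $j$-sets, and let $n_c$ count the items with color $c$ and bit one. Let $g_c$ count the admissible $(k-1)$-sets that contain one of these $n_c$ items.

At least $N/2$ of the other items are singletons. So for $j\le k$, an admissible $(j-1)$-set has between $N/4$ and $N$ extensions, and

$$\frac N{4j}\le\frac{a_j}{a_{j-1}}\le\frac Nj. \tag{15}$$

If $b_i=0$, then $e_k=a_k+a_{k-1}$. If $b_i=1$ and $c_i=c$, it is smaller by $g_c$. We have $g_c\le a_{k-1}\le a_k$ and $g_c\le n_ca_{k-2}$. The corresponding decrease $\delta_c$ in $\Phi$ therefore satisfies

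$$\frac{g_c}{2a_k}\le\delta_c\le\frac{g_c}{a_k}\le\frac{16k^2n_c}{N^2}. \tag{16}$$

Since $R\le N$, we have $\mathbb En_c^2\le2N^2/R^2$. The Efron–Stein inequality, applied to the pairs $(c_i,b_i)$, gives

$$\operatorname{Var}\Phi\le512s^2,\qquad s:=\frac{k^2}{R\sqrt N}\ge\varepsilon. \tag{17}$$

For the mean, Chebyshev's and Markov's inequalities show that with probability at least $1/2$,

$$\sum_cn_c\ge N/5\quad\text{and}\quad\sum_cn_c^2\le8N^2/R.$$

On this event, any $k$ colors hold at most $N\sqrt{8k/R}\le N/10$ items with bit one. Every admissible $(k-2)$-set can thus be extended by at least $N/10$ such items, so $\sum_cg_c\ge a_{k-2}N/10$. By (15), $a_{k-2}/a_k\ge k^2/(2N^2)$. Averaging (16) over the uniform color $c_i$ gives $\mathbb E\delta_{c_i}\ge k^2/(80RN)$. Summing over the $n\ge N/3$ free items,

$$-\frac{\partial}{\partial p}\mathbb E\Phi\ge\frac{k^2}{240R}. \tag{18}$$

Compare $p=1/2$ with $p=1/2+C_1/\sqrt N$, for a large constant $C_1$. By (18), the two means of $\Phi$ differ by at least $C_1s/240$. By (17), both standard deviations are below $23s$. A successful estimate of $e_k$ gives $\Phi$ to within $2\varepsilon\le2s$. Thresholding at the midpoint of the means therefore identifies $p$ with probability at least $0.6$ in both cases.

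Each free bit that is read contributes $O(C_1^2/N)$ to the Kullback–Leibler divergence between the two transcripts of the simulator. By the chain rule and Pinsker's inequality, $\Omega(N)$ bits must be read in expectation. Lemma 6 gives $Q=\Omega(NR)$, which completes the proof of Theorem 1.

## 6. Conclusion

We showed that normalizing a k-DPP to relative error $\varepsilon$ takes $\min\{N^2,Nk+k^2\sqrt N/\varepsilon\}$ kernel entries, up to logarithmic factors. For $N\ge k^2/\varepsilon^2$ the running time is nearly optimal as well. It matches, up to logarithms, the time that Kulesza & Taskar (2011) need for the exact value after the eigenvalues are known. Whether $\tilde O(Nr)$ operations suffice at higher accuracy remains open. Our analysis assumes exact arithmetic, and we have not studied numerical stability.

## References

Agarwal, N., Bullins, B., and Hazan, E. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 18, 2017.

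Anari, N. and Dereziński, M. Isotropy and log-concave polynomials: Accelerated sampling and high-precision counting of matroid bases. In *Proc. FOCS*, 2020.

Anari, N., Liu, Y. P., and Vuong, T.-D. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. In *Proc. FOCS*, 2022.

Barthelmé, S., Amblard, P.-O., and Tremblay, N. Asymptotic equivalence of fixed-size and varying-size determinantal point processes. *Bernoulli*, 25, 2019.

Bekas, C., Kokiopoulou, E., and Saad, Y. An estimator for the diagonal of a matrix. *Applied Numerical Mathematics*, 57, 2007.

Calandriello, D., Dereziński, M., and Valko, M. Sampling from a k-DPP without looking at all items. In *Proc. NeurIPS*, 2020.

Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. In *Proc. ICALP*, 2002.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. In *Proc. ITCS*, 2015.

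Cohen, M. B., Musco, C., and Musco, C. Input sparsity time low-rank approximation via ridge leverage score sampling. In *Proc. SODA*, 2017.

Darroch, J. N. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 35, 1964.

Dereziński, M., Calandriello, D., and Valko, M. Exact sampling of determinantal point processes with sublinear time preprocessing. In *Proc. NeurIPS*, 2019.

Hutchinson, M. F. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics: Simulation and Computation*, 18, 1989.

Keller-Gehrig, W. Fast algorithms for the characteristic polynomial. *Theoretical Computer Science*, 36, 1985.

Kulesza, A. and Taskar, B. k-DPPs: Fixed-size determinantal point processes. In *Proc. ICML*, 2011.

Meyer, R. A., Musco, C., Musco, C., and Woodruff, D. P. Hutch++: Optimal stochastic trace estimation. In *Proc. SOSA*, 2021.

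Musco, C. and Musco, C. Recursive sampling for the Nyström method. In *Proc. NeurIPS*, 2017.

Musco, C. and Woodruff, D. P. Sublinear time low-rank approximation of positive semidefinite matrices. In *Proc. FOCS*, 2017.

Štefankovič, D., Vempala, S., and Vigoda, E. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *Journal of the ACM*, 56, 2009.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

Wenger, J., Pleiss, G., Hennig, P., Cunningham, J., and Gardner, J. Preconditioning for scalable Gaussian process hyperparameter optimization. In *Proc. ICML*, 2022.
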